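# Minimax sample complexity of CVaR-based Wardrop equilibrium in routing under uncertain costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many samples of the uncertain costs are needed to predict the edge flows at a Wardrop equilibrium of agents who minimize conditional value-at-risk (CVaR) at level $\alpha$. For networks with $m$ edges, strongly increasing costs, and additive uncertainty, the minimax sample size for accuracy $\epsilon$ is $\Theta(m/(\alpha\epsilon^4))$. This holds down to accuracies exponentially small in $m$, and sample average approximation attains it. The lower bound uses games in which $O(\epsilon^{-2})$ samples suffice for risk-neutral agents. The fourth power is also necessary when edges are independent and, for Gaussian delays, under every smooth criterion that penalizes variance. If the slopes of the costs are uncertain as well, the sample complexity becomes infinite below an accuracy threshold, which we locate up to a constant factor. Finally, we show that the two-terminal networks free of this obstruction are exactly the extension-parallel ones.

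## I. Introduction

A planner who wants to predict congestion has records of past travel costs but does not know their distribution. If agents minimize expected cost, the records matter only through one average per edge, and the error in the predicted flows decays as $N^{-1/2}$ with the number $N$ of records. Risk-averse agents instead evaluate each path as a whole, since the risk of a path is not the sum of the risks of its edges. Each path risk can still be estimated at the rate $N^{-1/2}$, so one might expect the same of the equilibrium. We show that the optimal rate that holds across networks is $N^{-1/4}$, and that uncertain slopes can rule out a distribution-free rate altogether.

### Literature review

The CVaR-based Wardrop equilibrium (CWE) appears in transportation research as the mean-excess equilibrium [4]. Related models are studied in [5], [6]. Cherukuri [1] proved consistency and exponential convergence of its sample average approximation (SAA), building on [7]. Up to logarithms, the resulting sample size is $|\mathcal P|^2/(\alpha\,\delta(\epsilon)^2)$, where $\mathcal P$ is the set of paths and $\delta(\cdot)$ is a stability modulus that depends on the unknown distribution. That paper points out the need to estimate $\delta(\cdot)$ and leaves sharper guarantees for structured costs open. The follow-up [2] removes one factor $|\mathcal P|$ for separable costs, and [3] analyzes stochastic approximation under strict monotonicity.

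The modulus is linear if the risk map is strongly monotone in the path flows. For costs defined on edges, this fails as soon as two path flows induce the same edge flow. Sensitivity analysis of traffic equilibria [8] describes perturbations of a fixed instance. We know of no earlier minimax lower bound for risk-averse equilibrium flows.

Several of our tools are borrowed. The upper bound combines the deviation inequality of [9] with the standard square-root stability estimate. Such estimates are often loose in stochastic programming [10], and our main task is to prove that no estimator improves on this one. The lower bounds use Le Cam's method [11] and a second-moment calculation familiar from spiked matrix models [12]. That vertices of a cube can span exponentially thin simplices is classical [13]. Section VI uses a property of extension-parallel networks that goes back to [14], [15].

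### Setup and contributions

We measure the Euclidean distance between an estimate and the set of equilibrium edge flows. The parameter $\eta$ bounds the uncertainty in the slopes of the costs, with $\eta=0$ for additive uncertainty. Our contributions are the following.

1. The minimax sample size is of order $m/(\alpha\epsilon^4)$ if $\eta\le\epsilon/4$, and is infinite once $\eta$ exceeds a constant multiple of $\epsilon$ (Theorem IV.6). In the additive case, one family of distributions is hard for every vector of free-flow costs in a box of constant width.
2. Order $\epsilon^{-4}$ samples remain necessary on networks with $O(\log(1/\epsilon))$ independent edges. With correlated Gaussian delays, the same holds for value-at-risk, mean-variance, and mean-standard-deviation agents (Theorem V.2).
3. For one origin-destination pair and arbitrary uncertain slopes, a network admits either a distribution-free $N^{-1/2}$ guarantee or no distribution-free rate at all. A combinatorial condition decides which (Theorem VI.1).

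## II. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, $[y]_+=\max(y,0)$, and $\mathbf 1[\cdot]$ for an indicator. In formulas for path costs, "const" denotes a term common to all paths.

*1) Risk measures.* For $\alpha\in(0,1)$,
$$\operatorname{CVaR}_\alpha[Z]=\min_{t\in\mathbb R}\{t+\alpha^{-1}\mathbb E[Z-t]_+\}.\tag{1}$$
Any $t$ with $\mathbb P(Z>t)\le\alpha\le\mathbb P(Z\ge t)$ attains the minimum. CVaR is monotone and commutes with adding constants, so it is 1-Lipschitz in the supremum norm.

Put $\beta=\alpha(1-\alpha)$. Suppose that with probability $\beta$ an *incident* occurs and $Z$ equals a random variable $f$, and that otherwise $Z=0$. Then $t=0$ is optimal in (1), so
$$\operatorname{CVaR}_\alpha[Z]=(1-\alpha)\,\mathbb E[f]_+.\tag{2}$$

If $Z$ takes values in an interval of length $\sigma$, the CVaR of the empirical law of $N$ independent copies satisfies [9]
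$$\mathbb P^N\Big(\big|\widehat{\operatorname{CVaR}}{}^N_\alpha[Z]-\operatorname{CVaR}_\alpha[Z]\big|>\delta\Big)\le6\exp\Big(-\frac{\alpha N\delta^2}{11\sigma^2}\Big).\tag{3}$$
Laws with atoms are covered by adding a vanishing continuous noise.

*2) Testing.* We use the following form of Le Cam's bound [11].

**Lemma II.1** *(Two-family bound):* Let two finite families of laws have common target values $x^0$ and $x^1$, respectively, with $\|x^0-x^1\|>2\epsilon$. Suppose the uniform mixtures of their $N$-fold products are within total variation distance $1/5$. Then every estimator, possibly randomized, has error larger than $\epsilon$ with probability at least $2/5$ under one of the laws.

We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\mathrm{TV}(\mathbb P^N,\mathbb Q^N)\le\sqrt{N\,\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$.

## III. Routing game and the estimation problem

Consider a directed graph with edge set $\mathcal E$, parallel edges allowed. Each origin-destination (OD) pair has a demand and a set of available simple paths. The demands sum to one. Let $\mathcal P$ be the set of all available paths, so that $|\mathcal P|\le2^{|\mathcal E|}$, and let $\mathcal H$ be the set of path flows meeting the demands. A flow $h\in\mathcal H$ induces the edge flow $x=Ah$, where $A$ is the edge-path incidence matrix.

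Edge $e$ has a continuous nonnegative cost $c_e(x_e,u)$. The uncertainty $u$ has an unknown law $\mathbb P$ on a compact set $\mathcal U$. Set
$$C_p(x,u)=\sum_{e\in p}c_e(x_e,u),\qquad F_p(x)=\operatorname{CVaR}_\alpha[C_p(x,u)].$$
As in [1], $h^*\in\mathcal H$ is a *CWE* if every path it uses minimizes $F_p(Ah^*)$ within its OD pair. Equivalently,
$$(h-h^*)^\top F(Ah^*)\ge0\quad\text{for all }h\in\mathcal H.\tag{4}$$
A CWE exists by continuity and compactness. Let $\mathcal X^*$ be the set of equilibrium edge flows. Given $N$ independent samples of $u$, SAA returns a CWE $\hat h$ for the empirical law. We write $\hat x=A\hat h$ and denote the empirical risk map by $\hat F$.

**Assumption III.1** *(Regularity of costs):* For all $e\in\mathcal E$, $p\in\mathcal P$, and $u,u'\in\mathcal U$:

1. the difference quotients (*slopes*) of $c_e(\cdot,u)$ on $[0,1]$ are at least $\mu>0$;
2. $|C_p(x,u)-C_p(x,u')|\le\sigma$ on $A\mathcal H$;
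3. $x\mapsto C_p(x,u)-C_p(x,u')$ is $\eta$-Lipschitz on $A\mathcal H$.

**Definition III.2** *(Minimax sample complexity):* Consider the games with at most $m$ edges that satisfy Assumption III.1 with $\mu=\sigma=1$. Let $N^*(\epsilon,m,\eta,\alpha)$ be the least $N$ for which each such game has an estimator $\tilde x$ with
$$\mathbb P^N\big(\operatorname{dist}(\tilde x,\mathcal X^*)>\epsilon\big)\le1/3\quad\text{for every law }\mathbb P\text{ on }\mathcal U.$$
The estimator knows everything except $\mathbb P$, observes the samples in full, and has no computational limits. If no such $N$ exists, $N^*=\infty$. •

Remark IV.2 explains why the target is the edge flow rather than the path flow.

## IV. Sample complexity of CWE

We first bound the error of SAA. We then construct networks on which both terms of the bound are unavoidable. No attempt is made to optimize numerical constants.

### A. A guarantee for SAA

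**Proposition IV.1** *(Error of SAA):* Let Assumption III.1 hold, and fix $x^*\in\mathcal X^*$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, every SAA solution satisfies
$$\|\hat x-x^*\|\le\frac{2\eta}{\mu}+\Big(\frac{44\sigma^2\log(6|\mathcal P|/\zeta)}{\mu^2\alpha N}\Big)^{1/4}.$$

*Proof.* By (3) and a union bound, with probability at least $1-\zeta$,
$$\delta:=\max_p|\hat F_p(x^*)-F_p(x^*)|\le\sigma\sqrt{\frac{11\log(6|\mathcal P|/\zeta)}{\alpha N}}.\tag{5}$$
Let $h^*$ be a CWE inducing $x^*$, and put $v=\hat h-h^*$ and $d=\|\hat x-x^*\|$. Since $\|v\|_1\le2$, the true and empirical versions of (4) give
$$v^\top\big(\hat F(\hat x)-\hat F(x^*)\big)\le v^\top\big(F(x^*)-\hat F(x^*)\big)\le2\delta.\tag{6}$$
For any fixed $u^0\in\mathcal U$, the function $\hat F_p-C_p(\cdot,u^0)$ is $\eta$-Lipschitz. The left side of (6) is therefore at least $\mu d^2-2\eta d$. Hence $d\le2\eta/\mu+\sqrt{2\delta/\mu}$. ∎

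For risk-neutral agents, the left side of (6) is at least $\mu d^2$. The middle term is the inner product of $\hat x-x^*$ with the error in the mean edge costs. This gives the usual bound
$$\mathbb E\|\hat x-x^*\|^2\le\frac{1}{\mu^2N}\sum_e\operatorname{Var}[c_e(x_e^*,u)],\tag{7}$$
whatever the value of $\eta$.

### B. Chain networks

A *chain* is a series of stages, where stage $i$ consists of two parallel edges $(i,+)$ and $(i,-)$. It has one OD pair, and all paths are available. A path is a sign vector $s$, and a flow is the law of a random sign vector. With $\xi=\mathbb E[s]$, the edge flows are $x_{(i,\pm)}=(1\pm\xi_i)/2$. Thus
$$\|x-x'\|=\|\xi-\xi'\|/\sqrt2,\qquad\sum_{e\in s}x_e=\text{const}+\tfrac12\xi^\top s.$$

For costs $x_e+b_e+u_e$, with known *free-flow costs* $b_e$ and random *delays* $u_e$, the path risks have the form
$$F_s=\text{const}+\tfrac12\xi^\top s+\rho(s),\tag{8}$$
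where $\rho$ does not depend on the flow. Adding the inequalities (4) for two equilibria gives $\|\xi-\xi'\|^2\le0$. So the equilibrium edge flow of (8) is unique, and it suffices to exhibit one equilibrium.

Every affine function $f(s)=f_0+\sum_if_is_i$ can serve as the path delay. Put $u_{(i,\pm)}=\pm f_i$ and add $f_0$ to both edges of the first stage. Then $\|u\|_1\le2|f|$, where $|f|:=|f_0|+\sum_i|f_i|$.

**Remark IV.2** *(Path flows cannot be estimated uniformly):* Take two stages, $b\equiv1$, and incidents $f=\pm(s_1+Ys_2)/8$, where the outer sign is uniform and $Y$ is an independent sign with mean $\theta$. By (2), $\rho=(1-\alpha)(1+\theta s_1s_2)/16$. The equilibrium has $\xi=0$. It uses the paths with $s_1\ne s_2$ if $\theta>0$ and the other two if $\theta<0$. No sample size determines the sign of every nonzero $\theta$. •

Our constructions use $k$ blocks $I_0,\dots,I_{k-1}$ of 16 stages each. Give the stages in $I_j$ weight $w_i=3^j$, and give any further stages weight zero. Define
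$$T(\xi)=\tfrac12w^\top\xi,\qquad B=\tfrac12\|w\|_1=4(3^k-1),\qquad\gamma=\frac{2}{\|w\|^2}=\frac1{9^k-1}.$$
For a path $s$, $T(s)$ is an integer in $[-B,B]$ whose residue modulo 3 depends only on the signs in $I_0$.

Moving $\xi$ by $\gamma w$ increases $T(\xi)$ by one and changes the cost of path $s$ by $\gamma T(s)$, while it moves the edge flow by $\sqrt\gamma$. The gap between $\gamma$ and $\sqrt\gamma$ is the source of the slow rate. The next lemma makes it available throughout a large box.

**Lemma IV.3** *(Rounding with carries):* For every $\xi\in[-\frac12,\frac12]^{16k}$ there is a random sign vector $s$ with $\mathbb E[s]=\xi$ and $T(s)\in\{\lfloor T(\xi)\rfloor,\lceil T(\xi)\rceil\}$.

*Proof.* Put $z_j=\frac12\sum_{i\in I_j}\xi_i$ and $y_j=\sum_{l=j}^{k-1}3^{l-j}z_l$. Then $y_0=T(\xi)$, $y_k=0$, and $z_j=y_j-3y_{j+1}$. Choose random $Y_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$ with mean $y_j$, and let $Z_j=Y_j-3Y_{j+1}$. These integers satisfy
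$$\mathbb EZ_j=z_j,\qquad|Z_j-z_j|\le4,\qquad\textstyle\sum_j3^jZ_j=Y_0.$$
The vector $(\xi_i+(Z_j-z_j)/8)_{i\in I_j}$ therefore lies in the polytope
$$\{v\in[-1,1]^{16}:\textstyle\sum_iv_i=2Z_j\}.$$
A vertex of this polytope has at least 15 coordinates equal to $\pm1$. The remaining coordinate is then an odd integer, so every vertex is a sign vector. Given the $Y_j$, draw the signs in each block as a random vertex whose mean is the vector above. Then $\mathbb E[s]=\xi$ and $T(s)=Y_0$. ∎

### C. Lower bound for additive uncertainty

The delays constructed next slightly favor the paths in one residue class of $T$. The edge flow depends on which class is favored, and a planted sign pattern makes that class hard to identify.

**Proposition IV.4** *(Slow rate for all free-flow costs in a box):* Let $\alpha\in(0,1)$, $k\ge8$, and $n\ge1$. Consider the chain with $16k+6n$ stages and costs $x_e+b_e+u_e$. There is a finite family of laws, supported on a finite subset of $\{\|u\|_1\le\frac12\}$, with the following property. For every $b\in[1,\frac54]^{\mathcal E}$ and every
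$$N\le2^{-48}\,81^k\,n/\alpha,$$
each estimator has error larger than $(1-\alpha)3^{-k}/1024$ with probability at least $2/5$ under some law in the family.

*Proof. Step 1: the laws.* Group the $6n$ stages of weight zero into $2n$ triples, and let $\pi_j(s)$ be the product of the signs in triple $j$. The laws are indexed by $a\in\{0,1,2\}$ and $\omega\in\{\pm1\}^{2n}$. For $1\le i\le n<j\le2n$, set
$$\psi_{ij}(s)=\mathbf 1[T(s)\equiv a\ (\mathrm{mod}\ 3)]\;\omega_i\omega_j\,\pi_i(s)\pi_j(s).$$
This depends on 22 signs: those in $I_0$ and in triples $i$ and $j$. Let $\psi$ be the average of these $n^2$ functions. Put $\theta=200\cdot2^{19}/B^2$, which is less than one for $k\ge8$.

An incident occurs with probability $\beta$ and is equally likely to be of either of two types.

- *Type 1.* The delay is $f(s)=(\pm T(s)-l+\frac12)/(8B)$, with the sign and $l\in[B]$ independent and uniform.
- *Type 2.* Draw $(i,j)$ uniformly, a uniform sign pattern $r$ on the corresponding 22 stages, and a sign $Y$ with conditional mean $\theta\psi_{ij}(r)$. The delay is $f(s)=(r^\top s-21)/200$ if $Y=-1$ and zero otherwise. The inner product runs over the 22 stages.

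In both cases $|f|\le1/4$. Since $\sum_{l=1}^B[|T|-l+\frac12]_+=T^2/2$, type 1 has $\mathbb E[f]_+=T^2/(32B^2)$. In type 2, the delay is positive only if $s$ agrees with $r$, so $\mathbb E[f]_+=(1-\theta\psi)/(200\cdot2^{23})$. By (2), the CVaR of the delay is
$$\text{const}+\kappa\big(T(s)^2/2+1-\psi(s)\big),\qquad\kappa:=\frac{1-\alpha}{32B^2}.\tag{9}$$

*Step 2: the equilibrium.* Let $g_a$ be the piecewise affine interpolant of $t^2/2$ with breakpoints $a+3\mathbb Z$. It is convex, its slope on each piece is the midpoint of that piece, and $g_a(t)=t^2/2+\mathbf 1[t\not\equiv a]$ at integers. Consequently,
$$T(s)^2/2+1-\psi(s)\ge g_a(T(s)),\tag{10}$$
with equality if $\pi_j(s)=\omega_j$ for all $j$.

Put $\bar\xi_i=b_{(i,-)}-b_{(i,+)}\in[-\frac14,\frac14]$ and $\bar\tau=T(\bar\xi)$. The free-flow cost of path $s$ is $\text{const}-\frac12\bar\xi^\top s$. Define
$$\tau_a=\arg\min_t\Big\{\frac\gamma2(t-\bar\tau)^2+\kappa g_a(t)\Big\},\qquad\xi^a=\bar\xi+(\tau_a-\bar\tau)\gamma w.$$
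Optimality means
$$\gamma(\bar\tau-\tau_a)\in\kappa\,\partial g_a(\tau_a).\tag{11}$$
The subgradients of $g_a$ at $\bar\tau$ have absolute value at most $B/4+3/2\le B$. Monotonicity of $\partial g_a$ then gives $\gamma|\tau_a-\bar\tau|\le\kappa B$. Hence $|\xi^a_i-\bar\xi_i|\le\kappa B^2\le1/32$, and Lemma IV.3 applies to the block coordinates of $\xi^a$.

Draw the signs in the blocks according to that lemma. In triple $j$, assign probability $\frac14(1+\sum_i\bar\xi_is_i)$, with the sum over the triple, to each of the four patterns with product $\omega_j$. These probabilities are nonnegative. They sum to one and give means $\bar\xi_i$, because the three signs are centered and pairwise independent under the uniform law on the four patterns.

We have built a flow with mean $\xi^a$ whose paths attain equality in (10). At this flow,
$$F_s\ge\text{const}+\gamma(\tau_a-\bar\tau)T(s)+\kappa g_a(T(s)),$$
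with equality on the used paths. By (11), the right side, as a function of $T$, is minimized at $\tau_a$. It is affine between consecutive integers, so it is also minimized at $\lfloor\tau_a\rfloor$ and $\lceil\tau_a\rceil$. The flow is therefore a CWE. Its edge flow $x^a$ does not depend on $\omega$.

*Step 3: separation.* Note that $(1-\alpha)/512<\kappa/\gamma<1$. If two of the three numbers $\tau_a$ are breakpoints of their own functions $g_a$, they are distinct integers. Otherwise two of them are not breakpoints, and (11) gives $\gamma(\bar\tau-\tau_a)\in\kappa(a+\frac32+3\mathbb Z)$ for both. In either case some $a\ne a'$ satisfy $|\tau_a-\tau_{a'}|\ge\kappa/\gamma$, and so
$$\|x^a-x^{a'}\|=\sqrt\gamma\,|\tau_a-\tau_{a'}|>(1-\alpha)3^{-k}/512.\tag{12}$$

*Step 4: indistinguishability.* Reveal to the estimator all random choices made in generating each sample, which can only help it. Let $\mathbb P_0$ be their law when $\theta$ is replaced by zero. It depends on neither $a$ nor $\omega$.

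Fix $a$. The likelihood ratio $L_\omega$ of one sample with respect to $\mathbb P_0$ is $1+\theta Y\psi_{ij}(r)$ for a type 2 incident and $1$ otherwise. Thus
$$\mathbb E_0[L_\omega L_{\omega'}]=1+\frac{\beta\theta^2q_a}{2}\cdot\frac{UV}{n^2},\qquad U=\sum_{i\le n}\omega_i\omega_i',\quad V=\sum_{j>n}\omega_j\omega_j',$$
where $q_a\le1$ is the probability that a uniform path has residue $a$. For independent uniform $\omega$ and $\omega'$, the variables $U$ and $V$ are independent sums of $n$ uniform signs.

Put $\lambda=N\beta\theta^2q_a/2$. The bound on $N$, together with $B\ge3^{k+1}$ and $\beta\le\alpha$, gives $\lambda\le n/4$. Let $G$ be an independent standard normal variable. The divergence from $\mathbb P_0^N$ of the mixture over $\omega$ satisfies
$$\begin{aligned}1+\chi^2&\le\mathbb Ee^{\lambda UV/n^2}\le\mathbb Ee^{\lambda^2U^2/(2n^3)}=\mathbb Ee^{\lambda GU/n^{3/2}}\\&\le\mathbb Ee^{\lambda^2G^2/(2n^2)}=(1-\lambda^2/n^2)^{-1/2}<1+\tfrac1{25}.\end{aligned}$$
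Each of the three mixtures is thus within total variation distance $1/10$ of $\mathbb P_0^N$. Lemma II.1 and (12) finish the proof. ∎

### D. Lower bound for uncertain slopes

We now let the advantage of the favored residue class grow with the flow on one edge. A dependence of order $\sqrt\gamma$ is enough to cancel the restoring effect of congestion.

**Proposition IV.5** *(An error that no sample size removes):* Let $\alpha\in(0,1)$ and $3^k\ge2^{28}/(1-\alpha)$. The chain with $16k$ stages admits affine costs, with $\mathcal U$ finite, that satisfy Assumption III.1 with $\mu=\sigma=1$ and $\eta=2^{21}3^{-k}/(1-\alpha)$ and have the following property. For every $N$, each estimator has error larger than $3^{-k}/2$ with probability at least $2/5$ under some law on $\mathcal U$.

*Proof.* Congruences are modulo 3. For $\nu\in\mathbb R$, first consider (8) with
$$\rho_\nu(s)=2\gamma[-T(s)]_+-\nu\,\mathbf 1[T(s)\equiv1].$$
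We claim that its equilibrium has
$$\xi=\lambda\gamma w,\qquad\lambda=\operatorname{proj}_{[0,1]}(\nu/\gamma).\tag{13}$$
Lemma IV.3 gives a flow with this mean and with $T(s)\in\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$. Up to a constant, the path cost is
$$\lambda\gamma T+\rho_\nu\ge\lambda\gamma|T|-\nu\mathbf 1[T\equiv1]\ge\min\{0,\lambda\gamma-\nu\}.$$
Equality holds throughout at $T=0$ if $\lambda<1$, and at $T=1$ if $\lambda>0$. This proves (13).

Fix a stage $*\in I_{k-1}$ and put $J=200\cdot2^{17}/(1-\alpha)$, so that $J/w_*\le1/2$. Without an incident, edge $e$ costs $x_e+1$. An incident occurs with probability $\beta$ and is equally likely to be of either of two types.

- *Type 1.* The delay is $f=-4\gamma T(s)/(1-\alpha)$.
- *Type 2.* Draw a uniform sign pattern $r$ on $I_0$, extended by zeros, and an independent sign $Y$ with mean $\theta$. The delay is
$$f=\frac1{200}\Big(r^\top s-15-\mathbf 1[T(r)\equiv1]\Big(\frac Y2+\frac{J\xi_*}{w_*}\Big)\Big).$$

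We place the term containing $\xi_*$ on the two edges of stage $*$, using $\xi_*=2x_{(*,+)}-1=1-2x_{(*,-)}$. Each edge cost is then nonnegative and affine in its own flow. The slopes differ from one by at most $2^{20}3^{-k}/(1-\alpha)<1/2$, and the vector of edge delays has $\ell_1$-norm at most $1/2$. Path delays lie in $[-\frac14,\frac14]$. Doubling all costs, which preserves the equilibria, gives the stated $\mu$, $\sigma$, and $\eta$. We compute with the costs before doubling.

A type 2 delay is nonnegative if $s$ agrees with $r$ on $I_0$, and nonpositive otherwise. By (2), the CVaR of the delay is therefore $\text{const}+\rho_\nu(s)$, with
$$\nu=\xi_*/w_*+\theta/(2J).$$
Any CWE is also an equilibrium of the game in which $\nu$ is frozen at its equilibrium value. By (13), it has $\xi=\lambda\gamma w$, where
$$\lambda=\operatorname{proj}_{[0,1]}\big(\lambda+\theta/(2J\gamma)\big).$$
This forces $\lambda=1$ for $\theta>0$ and $\lambda=0$ for $\theta<0$. The two edge flows are $\sqrt\gamma>3^{-k}$ apart. For fixed $N$, the total variation distance between the sample laws for $\theta$ and $-\theta$ tends to zero with $\theta$. Lemma II.1 applies. ∎

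Combining the three propositions gives our main result.

**Theorem IV.6** *(Minimax sample complexity of CWE):* For each $\bar\alpha\in(0,1)$ there is a constant $K$ such that the following hold whenever $0<\alpha\le\bar\alpha$ and $2^{-m/64}\le\epsilon\le1/K$.

1. If $0\le\eta\le\epsilon/4$, then
$$\frac{m}{K\alpha\epsilon^4}\le N^*(\epsilon,m,\eta,\alpha)\le\frac{Km}{\alpha\epsilon^4},$$
and SAA attains the upper bound.
2. If $\eta\ge K\epsilon$, then $N^*(\epsilon,m,\eta,\alpha)=\infty$.

*Proof.* For the upper bound, apply Proposition IV.1 with $\zeta=1/3$ and $N\ge704\log(18\cdot2^m)/(\alpha\epsilon^4)$.

For the lower bounds, let $k$ be the largest integer with $(1-\bar\alpha)3^{-k}\ge1024\epsilon$. Then $3^{-k}<3072\epsilon/(1-\bar\alpha)$, and $3^k\le1/\epsilon$ gives $k\le m/64$. For large $K$, the conditions on $k$ in Propositions IV.4 and IV.5 hold. With $n=\lfloor m/24\rfloor$, both chains have at most $32k+12n\le m$ edges. Proposition IV.4, whose games have $\eta=0$, gives the lower bound in the first claim. Proposition IV.5 gives the second claim. ∎

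**Remark IV.7** *(Comparison with risk neutrality and with [1]):* In both constructions, (7) shows that $\lceil3/\epsilon^2\rceil$ samples suffice for risk-neutral agents, regardless of $m$. The factor $m$, the fourth power, and the infinite sample complexity are thus all caused by risk aversion.

For additive uncertainty, the proof of Proposition IV.1 supplies an explicit edge-flow version of the modulus in [1], namely $\delta(\epsilon)=\mu\epsilon^2/2$ in the maximum norm. Theorem IV.6 shows that this order is optimal across networks. With uncertain slopes, no positive modulus works for all distributions. This is compatible with [1], whose constants depend on $\mathbb P$. •

**Remark IV.8** *(Range of accuracies):* On a fixed network with affine costs and additive uncertainty, the equilibrium edge flow is a continuous piecewise affine function of the path risks. The rate $N^{-1/2}$ therefore takes over eventually, and some lower limit on $\epsilon$ is unavoidable for such costs. Theorem IV.6 shows that this regime may begin only after exponentially many samples in $m$. •

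## V. Independent edges and other risk criteria

The laws above correlate many edges and rely on identity (2). We now show that the fourth power needs neither feature.

Take the $k$ blocks and add two stages, with signs $s'$ and $s''$. Use the weights $\bar w=(1,1,2w)$ and put
$$\bar T=\tfrac12(s'+s'')+2T,\qquad\bar B=1+2B,\qquad\bar\gamma=\frac2{\|\bar w\|^2}=\frac1{4\cdot9^k-3}.$$
Then $|\bar T|\le\bar B$ and $\bar\gamma\bar B^2\le16$. The integer $\bar T$ is odd exactly when $s'=s''$. For $a\in\{0,1\}$, define
$$D_a=\mathbf 1[\bar T\not\equiv a\ (\mathrm{mod}\ 2)]=\frac{1+(-1)^as's''}{2},\qquad Q_a=\bar T(\bar T-1)+D_a.$$
Note that $Q_a=0$ when $\bar T=a$, and that $Q_a\ge a[1-\bar T]_+$ on all paths.

**Lemma V.1** *(Parity switch):* Let $a\in\{0,1\}$. Suppose that in (8), $\rho=0$ when $\bar T=a$, and $\rho\ge a\bar\gamma[1-\bar T]_+$ on all paths. Then the equilibrium has $\xi=a\bar\gamma\bar w$.

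*Proof.* For $a=0$, split the demand equally between a path with $\bar T=0$ and its negative. Then $\xi=0$ and both paths minimize $\rho$.

For $a=1$, apply Lemma IV.3 to $2\bar\gamma w$. Since $T(2\bar\gamma w)=(1-\bar\gamma)/2$, the resulting signs have $T\in\{0,1\}$. Set $s'=s''=1-2T$. This flow has mean $\bar\gamma\bar w$ and uses only paths with $\bar T=1$. Up to a constant, the path cost is $\bar\gamma\bar T+\rho\ge\bar\gamma$, with equality on those paths. ∎

**Theorem V.2** *(Persistence of the fourth power):* In each setting below there is a constant $K$ with the following property. For every $\epsilon\le1/K$, there are a chain with at most $K\log(1/\epsilon)$ edges, costs $x_e+b_e+u_e$, and two laws with $\sum_e\operatorname{Var}[u_e]\le K$ such that every estimator using $N\le1/(K\epsilon^4)$ samples has error larger than $\epsilon$ with probability at least $2/5$ under one of them.

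1. Agents minimize CVaR at a fixed level $\alpha\in(0,1)$. The delays $u_e$ are mutually independent and satisfy $|u_e|\le K$.
2. The delays are jointly Gaussian, so we drop boundedness and nonnegativity of costs. Agents minimize $\mathbb E[C_p]+\varphi(\operatorname{Var}[C_p])$ for a fixed $\varphi$ that is nondecreasing, continuously differentiable, and nonconstant on $(0,\infty)$.

*Proof.* In each setting we construct, for large $k$, laws indexed by $a\in\{0,1\}$ that satisfy Lemma V.1 and have KL divergence $O(\bar\gamma^2)$. Their equilibrium edge flows are $\sqrt{\bar\gamma}$ apart. Taking the largest $k$ with $\sqrt{\bar\gamma}>2\epsilon$ and applying Lemma II.1 then proves the theorem.

*Independent delays.* Choose $\Lambda_0$ slightly larger than $-\log(1-\alpha)$, and then $0<q<\min\{\Lambda_0,\frac14\}$ so small that
$$1-e^{-\Lambda}(1+\Lambda)+5q\le\alpha\le1-e^{-\Lambda}-5q\quad\text{whenever }|\Lambda-\Lambda_0|\le q.\tag{14}$$
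Let $u_e=M(\min\{\Pi_e,2\}+v_e)$, where all variables are independent and $M$ is fixed below. The variable $\Pi_{(i,\pm)}$ is Poisson with mean $\bar w_i(\Lambda_0\pm q)/(2\bar B)$. Along a path, these means sum to $\Lambda=\Lambda_0+q\bar T/\bar B$.

The variable $v_e$ vanishes except on the four new edges. There it is symmetric with values in $\{0,\pm\frac14,\pm\frac12\}$, and is specified by the vector $(\mathbb P(v_e=0),\mathbb P(|v_e|\le\frac14))$. Take the orthogonal vectors
$$H=(1-2q,\,1-q),\qquad\Delta=\tfrac q4(1-q,\,2q-1).$$
For $\theta\in(0,1]$, assign $H-(-1)^a\theta s'\Delta$ to the edge with sign $s'$ in the first new stage, and $H+s''\Delta$ to the edge with sign $s''$ in the second. Each of the five values has probability at least $q/4$, so the two laws have KL divergence $O(\theta^2)$.

Fix a path. Let $Z$ and $V=v'+v''$ be the sums of $\min\{\Pi_e,2\}$ and of $v_e$ along it. Then
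$$\mathbb P(Z=0)=e^{-\Lambda},\quad\mathbb P(Z=1)=\Lambda e^{-\Lambda},\quad|V|\le1,\quad\mathbb P(V\ne0)\le5q.$$
By (14), $t=1$ is optimal in (1) for $Z+V$. Using $[y]_+=y+[-y]_+$ and the symmetry of $V$,
$$\operatorname{CVaR}_\alpha[Z+V]=1+\frac1\alpha\Big(\mathbb EZ-1+e^{-\Lambda}\big(1+\tfrac12\Lambda\,\mathbb E|V|\big)\Big).$$
Symmetry and independence also give $\mathbb E|V|=\mathbb E\max\{|v'|,|v''|\}$. Integrating the tail of this maximum yields
$$\tfrac12\mathbb E|V|=\tfrac18\big(2-\|H\|^2+(-1)^a\theta\|\Delta\|^2s's''\big)=y+\tfrac14\theta\|\Delta\|^2D_a,$$
where $y=\frac18(2-\|H\|^2-\theta\|\Delta\|^2)\in[0,\frac14]$. Up to an affine function of $s$ that does not depend on $a$, the CVaR of the path delay is therefore
$$\frac M\alpha e^{-\Lambda}(1+y\Lambda)+\frac{M\theta\|\Delta\|^2}{4\alpha}\Lambda e^{-\Lambda}D_a.\tag{15}$$

The second derivative of $e^{-\Lambda}(1+y\Lambda)$ is at least $e^{-\Lambda}/2$. Since $\bar\gamma\bar B^2\le16$, we can fix $M=M(\alpha)$ so that the first term of (15) has second derivative at least $2\bar\gamma$ in $\bar T$. After subtracting its affine interpolant at $\bar T=0$ and $\bar T=1$, this term vanishes at both points and is at least $\bar\gamma\bar T(\bar T-1)$ on every path. A choice $\theta=O(\bar\gamma)$ makes the second term at least $\bar\gamma D_a$.

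Choose $b$ to cancel the affine terms, which are the same for both laws, and add a common constant to make all costs nonnegative. Then $\rho\ge\bar\gamma Q_a$, with $\rho=0$ when $\bar T=a$, so Lemma V.1 applies. The total variance is at most $M^2(2\Lambda_0+1)$.

*Gaussian delays.* Fix $V_0>0$ with $\varphi'(V_0)>0$, and put $M=2/\varphi'(V_0)$ and $b\equiv0$. Use the path delay
$$G's'+G''s''+G\sqrt{M\bar\gamma}\,(\bar T-\tfrac12).$$
Here $(G',G'')$ is a centered Gaussian pair with variances $V_0/2$ and covariance $(-1)^aM\bar\gamma/4$, and $G$ is an independent standard normal variable. The two laws have KL divergence $O(\bar\gamma^2)$. The total variance of the edge delays is bounded because $\bar\gamma\|\bar w\|^2=2$.

The path variance equals $V_*+M\bar\gamma Q_a$, where $V_*=V_0-M\bar\gamma/4$. Hence we may take $\rho=\varphi(V_*+M\bar\gamma Q_a)-\varphi(V_*)$, which vanishes when $\bar T=a$. By monotonicity,
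$$\rho\ge\varphi\big(V_*+aM\bar\gamma[1-\bar T]_+\big)-\varphi(V_*)\ge a\bar\gamma[1-\bar T]_+.$$
The last inequality holds for large $k$, because $\bar\gamma(1+\bar B)\to0$ and $\varphi'\ge1/M$ near $V_0$. Lemma V.1 applies again. ∎

In the first setting, Proposition IV.1 matches this bound up to a power of $\log(1/\epsilon)$. The second setting includes CVaR, value-at-risk above the median, mean-variance, mean-standard-deviation, and entropic risk.

## VI. Networks with a distribution-free guarantee

We finally ask which networks escape the obstruction of Proposition IV.5, however uncertain the slopes are. Consider one OD pair with at least two available paths, and let $\mathcal P(e)$ be the set of paths through edge $e$. Call $\mathcal P$ *laminar* if any two of these sets are nested or disjoint. When all paths are available and every edge lies on one, this is equivalent to the network being extension-parallel [14]. Such networks are built from single edges by parallel composition and by attaching one edge in series.

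**Theorem VI.1** *(Topological dichotomy):* Let $\alpha\in(0,1)$.

1. Suppose $\mathcal P$ is laminar and $0<\mu\le L$. There is a constant $\Gamma$, depending only on $\mathcal P$, $\mu$, and $L$, with the following property. If all slopes lie in $[\mu,L]$ and item 2 of Assumption III.1 holds, then the CWE $h^*$ is unique and, with probability at least $1-\zeta$,
$$\|\hat h-h^*\|\le\Gamma\sigma\sqrt{\frac{\log(6|\mathcal P|/\zeta)}{\alpha N}}.$$
2. Suppose $\mathcal P$ is not laminar. There are affine costs with slopes at least one and with $\mathcal U$ finite such that, for every $N$, each estimator of the edge flow or of the path flow has error larger than $1/3$ with probability at least $2/5$ under some law.

*Proof.* Since the paths are simple and share their endpoints, none contains all edges of another.

*Laminar case.* For a path $p$, the sets $\mathcal P(e)$ with $e\in p$ are nested. Any path in the smallest one contains all edges of $p$, so that set is $\{p\}$. The nonempty sets $\mathcal P(e)$, together with $\mathcal P$, thus form a tree whose leaves are the singletons.

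Let $v\in\mathbb R^{\mathcal P}$ be nonzero with coordinates summing to zero. Label each node of the tree by the sum of $v$ over it, so that $\mathcal P(e)$ has label $(Av)_e$. Take a node of least depth with a nonzero label. Its ancestors have label zero, so this node or one of its siblings has a positive label. Descend from there through positive labels to a leaf $\{p\}$. Then $v_p>0$, and $(Av)_e\ge0$ for all $e\in p$, with at least one inequality strict. It follows that
$$\Psi(v):=\max_{p:\,v_p>0}\ \sum_{e\in p}\min\{\mu(Av)_e,\,L(Av)_e\}>0.$$
The function $\Psi$ is positively homogeneous. It is lower semicontinuous because the conditions $v_p>0$ are open. Compactness of the unit sphere gives $\Psi(v)\ge\psi_0\|v\|$ for some $\psi_0>0$.

Now let $v=\hat h-h^*\ne0$, and let $p$ and $q$ attain $\Psi(v)$ and $\Psi(-v)$. The slope bounds hold for every $u$, so monotonicity of CVaR gives
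$$\hat F_p(\hat x)-\hat F_p(x^*)\ge\psi_0\|v\|,\qquad\hat F_q(x^*)-\hat F_q(\hat x)\ge\psi_0\|v\|.$$
Since $\hat h_p>0$ and $h_q^*>0$, we also have $\hat F_p(\hat x)\le\hat F_q(\hat x)$ and $F_q(x^*)\le F_p(x^*)$. Adding these four inequalities gives $\psi_0\|v\|\le\delta$, with $\delta$ as in (5). This proves the error bound. The same argument with $F$ in place of $\hat F$ proves uniqueness.

*Nonlaminar case.* For each path $p$, let $R_p$ be an affine function of the flows on its edges, with nonnegative coefficients. We first realize the risks
$$F_p(x)=\text{const}+\sum_{e\in p}x_e+R_p(x).\tag{16}$$
Without an incident, edge $e$ costs $x_e$, plus a surcharge $M$ if it leaves the origin. In an incident, a path $p$ is drawn uniformly. The surcharges are removed, $M$ is spread evenly over the edges of $p$, and the terms of $|\mathcal P|R_p/(1-\alpha)$ are added to those edges. The cost of $p$ rises by $|\mathcal P|R_p/(1-\alpha)$. Every other path misses an edge of $p$, so its cost falls when $M$ is large. Identity (2) gives (16). If the constant term of $R_p$ is random and nonnegative, its mean enters (16).

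Since $\mathcal P$ is not laminar, there are edges $e,e'$ and paths $1,2,3$ such that path 1 contains only $e$, path 2 contains only $e'$, and path 3 contains both. Give all other paths constants so large that no equilibrium uses them. Then $x_e=1-h_2$ and $x_{e'}=1-h_1$. Set
$$R_1=a_1x_e+b_1,\qquad R_2=a_2x_{e'}+b_2,\qquad R_3=a_3x_e+a_4x_{e'}+b_3-Y,$$
where $Y$ is an independent sign with mean $\theta$. After substituting $h_3=1-h_1-h_2$, the linear parts of $F_1-F_3$ and $F_2-F_3$ are
$$(q_{11}+a_4)h_1+(q_{12}+a_3-a_1)h_2,\qquad(q_{21}+a_4-a_2)h_1+(q_{22}+a_3)h_2,$$
where the $q_{ij}$ depend only on the network. For large $J$, we can therefore choose $a_i\ge0$ and $b_i\ge1$ so that
$$F_1-F_3=J(h_1-h_2)+\theta,\qquad F_2-F_3=J(h_2-h_1)+\theta.$$

If $\theta>0$, whichever of paths 1 and 2 carries at least as much flow as the other costs more than path 3. The only CWE is then $(0,0,1)$. If $\theta<0$, then $F_1+F_2<2F_3$, so $h_3=0$. Since $F_1-F_2=2J(h_1-h_2)$, the only CWE is $(\frac12,\frac12,0)$.

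These two flows are more than $2/3$ apart, both as path flows and as edge flows. Letting $\theta\to0$ and applying Lemma II.1 completes the proof. ∎

## VII. Conclusions

We have determined the minimax sample complexity of predicting edge flows at a CVaR-based Wardrop equilibrium. With additive uncertainty it is of order $m/(\alpha\epsilon^4)$, and SAA is optimal up to a constant factor. Uncertain slopes impose a worst-case error proportional to their uncertainty. For one OD pair, only extension-parallel networks admit a distribution-free rate for arbitrary uncertain slopes. Our lower bounds use deliberately constructed delay distributions and do not say how often the slow rate occurs in measured traffic. It remains open to find conditions on the data that certify a faster rate, and to extend the topological dichotomy to several OD pairs.

## References

[1] A. Cherukuri, "Sample average approximation of CVaR-based Wardrop equilibrium in routing under uncertain costs," arXiv:1909.03783, 2019.

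[2] A. Cherukuri, "Sample average approximation of conditional value-at-risk based variational inequalities," arXiv:2208.11403, 2022.

[3] J. Verbree and A. Cherukuri, "Stochastic approximation approaches for CVaR-based variational inequalities," arXiv:2211.07227, 2022.

[4] A. Chen and Z. Zhou, "The α-reliable mean-excess traffic equilibrium model with stochastic travel times," *Transportation Research Part B*, vol. 44, 2010.

[5] E. Nikolova and N. E. Stier-Moses, "A mean-risk model for the traffic assignment problem with stochastic travel times," *Operations Research*, vol. 62, 2014.

[6] R. Cominetti and A. Torrico, "Additive consistency of risk measures and its application to risk-averse routing in networks," arXiv:1312.4193, 2013.

[7] H. Xu, "Sample average approximation methods for a class of stochastic variational inequality problems," *Asia-Pacific Journal of Operational Research*, vol. 27, 2010.

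[8] M. Patriksson, "Sensitivity analysis of traffic equilibria," *Transportation Science*, vol. 38, 2004.

[9] Y. Wang and F. Gao, "Deviation inequalities for an estimator of the conditional value-at-risk," *Operations Research Letters*, vol. 38, 2010.

[10] A. Shapiro, "Quantitative stability in stochastic programming," *Mathematical Programming*, vol. 67, 1994.

[11] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Annals of Statistics*, vol. 46, 2018.

[13] N. Alon and V. H. Vu, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *Journal of Combinatorial Theory, Series A*, vol. 79, 1997.

[14] R. Holzman and N. Law-Yone, "Network structure and strong equilibrium in route selection games," *Mathematical Social Sciences*, vol. 46, 2003.

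[15] I. Milchtaich, "Network topology and the efficiency of equilibrium," *Games and Economic Behavior*, vol. 57, 2006.
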